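# Competing Online with the Best Static Aggregation Rule in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives the binary predictions of $K$ local classifiers and must combine them online. Canzian, Zhang and van der Schaar stated that a Perceptron does so with mis-classification probability at most $2KP^O+K(K+1)/N$, where $P^O$ is the error of the best static weighted majority rule on the $N$ instances. We show that the coefficient of $P^O$ can be made an arbitrarily small multiple of $K$ in polynomial time. For every $k\le K$ we give a deterministic learner that spends time $K^{O(k)}$ per instance and has error at most $(2+\varepsilon)(1+K/k)P^O+K^{O(k)}/N$ on every sequence. A second deterministic polynomial-time learner always predicts with a weighted majority rule and has error at most $(2+\varepsilon)(K+1)P^O+O(K^2\log K)/N$. Among learners of this kind, its coefficient is optimal within a factor $2+\varepsilon$. Neither result needs a margin assumption, and both extend to concept drift, delayed labels and missing labels. We also observe that the bound stated for the Perceptron is false. To our knowledge, ours are therefore the first valid polynomial-time bounds with coefficient $O(K)$ and a polynomial additive term.

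**Index Terms.** Online learning, ensemble of classifiers, halfspaces, mistake bounds, adversarial noise, concept drift.

## 1 Introduction

In many monitoring systems, several classifiers watch the same event through different data streams and exchange only their binary predictions. A suitable weighted vote of these predictions can be far more accurate than any one of them. The right weights are unknown and may change, so they have to be learned while the system runs.

Canzian, Zhang and van der Schaar [1] proposed the Perceptron Weighted Majority (PWM) algorithm for this task. Their main theorem bounds its error on an arbitrary sequence by the smaller of two quantities. One tends to twice the error $P^*$ of the best local classifier. The other measures the benefit of voting:
$$2K\,P^O+\frac{K(K+1)}{N}.\tag{1}$$

We ask how small the coefficient of $P^O$ can be for an efficient learner. We propose two algorithms, Nested Perceptron Majority (NPM) and Soft Ellipsoid Majority (SEM), with the following features.

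**COEF: Small coefficient.** For every fixed $\alpha>0$ and all large $K$, NPM has coefficient at most $\alpha K$. Its running time and its additive term are polynomial in $K$.

**PROP: Proper predictions.** Like PWM, SEM holds a single weight vector. Its coefficient is $(2+\varepsilon)(K+1)$, and no deterministic learner of this form can go below $K+2$. Its additive term has the order of the Maass–Turán bound [7] for sequences with $P^O=0$.

**ARB: Arbitrary weights and sequences.** The benchmark may have exponentially large weights, and its errors may be placed adversarially. In this generality PWM does not satisfy (1).

**DYN: Dynamic streams.** Both guarantees hold on every time interval. The learners need to know neither $P^O$, nor $N$, nor the number of drifts.

Section 2 discusses earlier work. Section 3 defines the model and the algorithms, and Section 4 states their guarantees. Section 5 treats delayed and missing labels. Section 6 gives the lower bounds and Section 7 concludes. The two main proofs are in the appendices.

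## 2 Related Works

There are $2^{O(K^2)}$ weighted majority rules on $K$ votes. Running the algorithm of Littlestone and Warmuth [2] on all of them gives coefficient $2+\varepsilon$, in exponential time. The difficulty is thus computational.

The Perceptron is efficient, but its bounds [3], [4] depend polynomially on the inverse margin, which can be exponential in $K$ [5], [6]. Maass and Turán [7] used cutting-plane methods to obtain $O(K^2\log K)$ mistakes in polynomial time when $P^O=0$. They also proved that every deterministic learner needs $\Omega(K^2)$. Restarting their learner whenever it exceeds its bound gives coefficient $O(K^2\log K)$ on arbitrary sequences. We know of no earlier polynomial-time online learner with coefficient $O(K)$ and a polynomial additive term.

More is known for independent, identically distributed examples. The subsampling method of Kearns and Li [8] then gives coefficient $O(K/\log K)$ in polynomial time. Esfandiari and Hajiaghayi [9] obtain any fixed excess error in time $2^{O(K/\log\log K)}$. These guarantees do not cover sequences chosen by an adversary.

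NPM builds on Forster's radial isotropic position [10] and on its use with the Perceptron [12]. Related rescaling steps appear in [11] and, for online inverse optimization, in [14]. Polynomial kernels were used in [15] to trade time for approximation ratio under a margin assumption. The closest technique is that of Alman, Patel and Servedio [13], who alternate Forster transforms with restrictions to random regions in order to learn from noiseless samples. What is new in NPM is a deterministic online recursion in which every level extracts fresh signal, while the damage from a wrong label stays bounded over all levels together.

SEM is a penalized form of the method of inscribed ellipsoids [16], and its objective resembles that of Gaussian margin machines [17]. Paes Leme, Podimata and Schneider [18] also soften cuts in order to survive corrupted feedback. Their efficient algorithm bounds a real-valued loss rather than a number of mistakes. The link between isotropic position and depth of order $1/K$, which underlies inequality (9) below, is also used to compute centerpoints [19].

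**Table 1.** Deterministic online learners with error at most $aP^O+b/N$ on every sequence.

| Learner | $a$ | $b$ | Time per instance | Proper |
|---|---|---|---|---|
| [2], over all rules | $2+\varepsilon$ | $O(K^2)$ | $2^{O(K^2)}$ | no |
| PWM as stated in [1] (false, see Theorem 5) | $2K$ | $K(K+1)$ | $O(K)$ | yes |
| [7], with restarts | $O(K^2\log K)$ | $O(K^2\log K)$ | $K^{O(1)}$ | yes |
| **SEM** | $(2+\varepsilon)(K+1)$ | $O(K^2\log K)$ | $K^{O(1)}$ | yes |
| **NPM** | $(2+\varepsilon)(1+K/k)$ | $K^{O(k)}$ | $K^{O(k)}$ | no |

## 3 Learning Framework and the Proposed Algorithms

Let $K\ge2$ and $d=K+1$. At each time instant the learner receives a vector $s=(1,s_1,\dots,s_K)\in\{\pm1\}^d$ of local predictions. It outputs a sign and then sees the label $y\in\{\pm1\}$. A *static rule* predicts $\operatorname{sgn}(w\cdot s)$ for a fixed $w\in\mathbb R^d$, where $\operatorname{sgn}(0)=1$. A learner is *proper* if it chooses such a rule before seeing $s$ and predicts with it.

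In the basic model of [1] all distributed learners see the same $s$ and $y$, so it suffices to describe one. Both algorithms have an accuracy parameter $0<\delta\le1/36$, with $1/\delta$ an integer.

### 3.1 Nested Perceptron Majority

Fix a depth $k\in\{1,\dots,K\}$, and put $\ell=k/\delta$ and $m=4d^2/\delta$. For a unit vector $u\in\mathbb R^d$ define
$$\varphi(u)=\big(u,\;u^{\otimes3},\dots,u^{\otimes(2\ell+1)}\big).$$
This map is odd, and $\|\varphi(u)\|^2=\ell+1$.

Let $\mathcal G$ be the list of unit vectors $(ae_i+be_j)/\sqrt{a^2+b^2}$. It has one entry for each pair $i<j$ and each nonzero integer pair $(a,b)\in[-m,m]^2$. Set
$$\sigma=\frac{\delta}{d(\ell+1)|\mathcal G|^k},\qquad \tau_h=\frac{4^\ell}{\sigma}\Big(\frac{3d^4}{\delta^2}\Big)^h\quad(0\le h\le k).$$

NPM keeps a tree whose root has height $k$ and whose leaves have height $1$. Each internal node has one child for every entry of $\mathcal G$. A node stores matrices $A$ and $H$, a Perceptron vector $\theta$, and a counter $W$. To *initialize* a node is to set $A=I$, $H=0$, $\theta=0$ and $W=0$.

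> **Algorithm 1: NPM.** Initialize all nodes. For each instance $s$:
>
> 1. Every node computes a rational unit vector $u$ within distance $\delta/(4d)$ of $A^{-1/2}s/\|A^{-1/2}s\|$.
> 2. The root gets weight $c=1$. A node with weight $c$ and vector $u$ gives weight $c\,(g\cdot u)^2$ to its child $g$.
> 3. Predict the sign of $\sum_{\text{nodes}}c\,\langle\theta,\varphi(u)\rangle$. If the prediction is correct, go to the next instance.
> 4. Every node picks a number $a$ with $(1-\delta)c\le a\,s^\top A^{-1}s\le c$ and sets
> $$\theta\leftarrow\theta+c\,y\,\varphi(u),\qquad H\leftarrow H+a\,ss^\top,\qquad W\leftarrow W+c.$$
> 5. For $h=1,\dots,k$, every node of height $h$ with $W\ge\tau_h$ *closes its phase*. It sets $A\leftarrow A+\delta H/\tau_h$, resets $H,\theta,W$ to zero, and initializes all nodes below it.

The idea is as follows. Let $z\in[-1,1]$ be the margin of an instance for the benchmark rule, measured in the geometry of a node. The updates of $A$ force the average of $z^2$ to be at least about $1/d$. One wrong label can have $z^2=1$ and cancel the signal of $d$ instances.

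However, a nonnegative combination of the children sees that instance with its weight multiplied by $1-z^2$. Whatever an instance spends at one level is therefore unavailable at the next. Over $k$ levels a wrong label still costs $O(1)$, while the signal per instance grows to order $k/d$.

### 3.2 Soft Ellipsoid Majority

Choose an integer $r\ge2$ so large that $\chi(b)=b-b^r$ has maximum at least $1-\delta$ on $[0,1]$. Put $\rho=\delta/(4r^2)$ and
$$\psi(p,q)=\max_{0\le b\le1}\{q\chi(b)-pb\}.$$
This is a smoothed version of $(q-p)_+$. Here and below, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

SEM keeps a list $\mathcal V$ of vectors. For $\mu\in\mathbb R^d$ and a symmetric positive definite matrix $S$, define the convex function
$$F(\mu,S)=\sum_{v\in\mathcal V}\psi(\mu\cdot v,\|Sv\|)-\ln\det S .$$
It rewards the volume of the ellipsoid $\{\mu+S\xi:\|\xi\|\le1\}$ and charges it for leaving the halfspaces $\{w:w\cdot v\ge0\}$.

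> **Algorithm 2: SEM.** Start with $\mathcal V=(\pm e_1,\dots,\pm e_d)$ and repeat:
>
> 1. Find $(\tilde\mu,\tilde S)$ with $F(\tilde\mu,\tilde S)\le\min F+r^2\rho^2$.
> 2. Predict $\operatorname{sgn}(\tilde\mu\cdot s)$ until a mistake occurs on some $(s,y)$.
> 3. Append to $\mathcal V$ a positive multiple $v$ of $ys$ with $(1-2\delta)\rho\le\|\tilde Sv\|\le(1-\delta)\rho$.

## 4 Performance of NPM and SEM

### 4.1 Definitions

Fix a sequence of $N$ labeled instances. Let $M$ be the number of mistakes of the learner, and $L$ that of the best static rule. As in [1], the mis-classification probabilities are $P=M/N$ and $P^O=L/N$, and $P^*$ is the corresponding fraction for the best local classifier. Constants in $O(\cdot)$ may depend on $\varepsilon$ or $\delta$, and on nothing else.

Every static rule has a *normalized* weight vector $w$, meaning that
$$|w\cdot x|\ge1\ \text{ for all }x\in\{\pm1\}^d,\qquad \|w\|_\infty\le d^{d/2}.\tag{2}$$
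This is classical [21], and we recall the argument. For a rule $f$, raising the bias slightly and scaling shows that the polyhedron $\{w: f(s)\,w\cdot s\ge1\text{ for all }s\}$ is nonempty. It contains no line, so it has a vertex. The vertex solves a nonsingular system with entries $\pm1$, and Cramer's rule and Hadamard's inequality give (2).

A normalized $w$ errs on $(s,y)$ exactly when $w\cdot ys<0$. Averaging $(w\cdot x)^2$ over the cube shows that $\|w\|\ge1$.

### 4.2 Bounds for the Mis-classification Probability

Lemmas 1 and 2 bound the mistakes of the two algorithms. Lemma 3 adds periodic restarts, which keep the running time independent of $N$. Theorem 1 collects the results.

**Lemma 1.** *On every sequence, NPM satisfies*
$$M\le\frac{2+\delta}{1-18\delta}\Big(1+\frac Kk\Big)L+\frac{8d^3\tau_k}{\delta}.$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *On every sequence, SEM satisfies*
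$$M\le\frac{2d}{1-6\delta}\,L+\frac{d^2\ln d+1}{(1-6\delta)\rho}.$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *Suppose a learner satisfies $M\le aL+b$ on every sequence. Restart it after every $T=\lceil b/\delta\rceil$ mistakes. Then in every time interval $I$ it makes at most $\frac{a}{1-\delta}L_I+2T$ mistakes, where $L_I$ is the number of mistakes of the best static rule for $I$.*

*Proof.* Consider a complete run inside $I$, and let the best rule for $I$ make $L'$ mistakes during it. Then $T\le aL'+\delta T$, so $T\le aL'/(1-\delta)$. Sum over these runs. At most two other runs meet $I$, and each contains at most $T$ mistakes. ∎

**Theorem 1.** *Fix $\varepsilon>0$ and a sufficiently small $\delta=\delta(\varepsilon)$, and restart NPM and SEM as in Lemma 3. For all $K\ge2$, all $1\le k\le K$ and every sequence of labeled instances, the following hold.*

*(a) NPM is deterministic, takes time $K^{O(k)}$ per instance, and satisfies*
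$$P\le B_1:=(2+\varepsilon)\Big(1+\frac Kk\Big)P^O+\frac{K^{O(k)}}{N}.$$

*(b) SEM is deterministic and proper, takes time $K^{O(1)}$ per instance, and satisfies*
$$P\le B_2:=(2+\varepsilon)(K+1)P^O+\frac{O(K^2\log K)}{N}.$$

*(c) A single deterministic learner, taking time $K^{O(k)}$ per instance, satisfies*
$$P\le(2+\varepsilon)\min\{B_1,B_2,P^*\}+\frac{O(\log K)}{N}.$$

*Proof.* We have $|\mathcal G|\le d^2(2m+1)^2=O(d^6)$, so $\tau_k=K^{O(k)}$. The inequalities in (a) and (b) now follow from Lemmas 1–3. The running times, counted in bit operations, are verified in Appendix C.

For (c) we use the Weighted Majority algorithm [2]. With $n$ experts and parameter $\beta\in(0,1)$, it makes at most
$$\frac{\ln n+M'\ln(1/\beta)}{\ln(2/(1+\beta))}$$
mistakes whenever some expert makes $M'$. The coefficient of $M'$ tends to $2$ as $\beta\to1$. Take as experts NPM, SEM and the $K$ local classifiers. ∎

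*Remark 1.* Given $\alpha\in(0,1]$, take $\varepsilon=1$ and $k=\lceil4/\alpha\rceil$. For $K\ge12/\alpha$, part (a) gives $P\le\alpha KP^O+\operatorname{poly}(K)/N$ in polynomial time. By Theorem 4, no deterministic proper learner achieves this, whatever its running time.

*Remark 2.* For every constant $c$, part (a) gives coefficient $K/(\log K)^c$ with quasi-polynomial time and additive term. We do not obtain coefficient $o(K)$ within one fixed polynomial time bound.

### 4.3 Bound in the Presence of Concept Drifts

Let $P^O_J$ be the smallest error obtainable by cutting the sequence into at most $J$ intervals and using a separate static rule on each.

**Theorem 2.** *For every sequence and every $J\ge1$, the restarted algorithms satisfy*
$$P^{\rm NPM}\le(2+\varepsilon)\Big(1+\frac Kk\Big)P^O_J+\frac{J\,K^{O(k)}}{N},\qquad
P^{\rm SEM}\le(2+\varepsilon)(K+1)P^O_J+\frac{O(JK^2\log K)}{N}.$$

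*Proof.* Apply Lemma 3 to each interval of the best partition and add. ∎

*Remark 3.* The error tends to zero whenever $P^O_J\to0$ and $J=o(N)$. The drift result of [1] assumes finitely many drifts.

## 5 Extended Algorithms

Two of the distributed settings of [1] are covered by standard reductions. Write $aP^O+b/N$ for either $B_1$ or $B_2$.

**Theorem 3.** *(a) If every label arrives with delay at most a known $D$, one can achieve $P\le aP^O+(D+1)b/N$.*

*(b) If the sequence is fixed and each label is revealed independently with probability $\pi>0$, one can achieve $\mathbb E P\le aP^O+b/(\pi N)$.*

*Proof.* (a) As in [22], use $D+1$ copies of the learner in rotation. Each copy receives its label before its next turn. Add their bounds, all taken against the best rule for the whole sequence.

(b) Update only on revealed labels, and apply the mistake bound to the revealed subsequence. Whether a label is revealed is independent of whether the learner errs on that instance. Taking expectations gives $\pi\,\mathbb EM\le a\pi L+b$. ∎

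## 6 Limits of Proper Learners and of PWM

Both arguments in this section are of a standard kind. The first is a Helly-type obstruction, as in [20]. The second is the classical weight-size argument [5], [7].

**Theorem 4.** *For $K\ge2$, every deterministic proper learner and every $N$, there is a sequence with $P=1$ and $P^O\le1/(K+2)$.*

*Proof.* Let $x_0=\mathbf 1$ and $x_i=2e_i-\mathbf 1$ for $1\le i\le d$. These $K+2$ vectors span $\mathbb R^d$. Up to scaling, their only linear relation is
$$(d-2)x_0+x_1+\dots+x_d=0.$$
Write $x_i=y_is^{(i)}$, where the label $y_i$ is the first coordinate of $x_i$.

A rule that is correct on all these instances has $w\cdot x_i\ge0$ for all $i$, and $w\cdot x_2>0$ because $y_2=-1$. This contradicts the relation. So at each step the adversary can present an instance on which the learner errs.

Some instance is presented at most $N/(K+2)$ times. The other $d$ vectors are linearly independent, so one rule classifies all of them correctly. ∎

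PWM starts from $w=0$ and adds $ys$ to $w$ after each mistake.

**Theorem 5.** *For every even $K$ there is a sequence of length $N=\lceil(2^{K/2}-1)/K\rceil$ with $P^O=0$ on which PWM errs at every step.*

*Proof.* Read the two halves of $(s_1,\dots,s_K)$ as binary numbers $p$ and $q$, and let $y=1$ exactly when $p\ge q$. This is a static rule.

Suppose an integer vector $w$ computes it. Write $w\cdot s=f(p)+g(q)$, with the bias included in $g$. Then
$$f(p)+g(p+1)<0\le f(p+1)+g(p+1),$$
so $f$ is strictly increasing. It takes $2^{K/2}$ integer values of modulus at most $\frac K2\|w\|_\infty$. Hence $\|w\|_\infty\ge(2^{K/2}-1)/K$.

After $t$ mistakes, the weights of PWM are integers of modulus at most $t$. As long as $t<N$, some input is therefore misclassified, and we present it next. ∎

*Remark 4.* For $K=30$ we get $N=1093$ and error $1$, whereas (1) equals $930/1093$. Thus Lemma 1 and Theorem 1 of [1] fail as stated. The proof in [1] assumes that every weighted majority rule has margin at least $1/\sqrt K$ on the cube, which is not so. The bound of [1] in terms of $P^*$ does not use that step.

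## 7 Conclusion

On arbitrary sequences, a deterministic polynomial-time learner can compete with the best static aggregation rule within any fixed fraction of $K$. A proper learner can achieve $(2+\varepsilon)(K+1)$ with only $O(K^2\log K)$ additional mistakes.

Three questions remain. The first is whether the coefficient $O(K/\log K)$, known for independent examples, can be reached online in polynomial time. The second is whether the additive term of NPM can have degree independent of $k$. The third is whether an efficient proper learner can reach $K+2$.

## Appendix A: Proof of Lemma 1

Let $w$ be a normalized weight vector of the best static rule, and put $\zeta=\delta/d$. Only mistakes change the state. We index them by $t$ and write $x_t=y_ts_t$. Call $t$ *bad* if $w\cdot x_t<0$.

A *life* of a node lasts from one initialization to the next, or to the end of the sequence. It consists of closed phases followed by at most one unfinished phase. Each phase of an internal node coincides with one life of each of its children.

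For a given node, let $c_t\in[0,1]$ be its weight at mistake $t$, and let $u_t$ be $y_t$ times its vector $u$. The update is then $\theta\leftarrow\theta+c_t\varphi(u_t)$. With $A$ the current matrix of the node, define
$$\hat w=\frac{A^{1/2}w}{\|A^{1/2}w\|},\qquad z_t=\frac{w\cdot x_t}{\sqrt{(w^\top Aw)(x_t^\top A^{-1}x_t)}}\in[-1,1].$$
The vector $\hat w$ is constant during a phase. By Step 1, $|\hat w\cdot u_t-z_t|\le\zeta/4$. Also, $z_t<0$ exactly when $t$ is bad.

For a life, put
$$C=\sum_t c_t,\qquad E=\sum_{t\text{ bad}}c_t,\qquad Z=\sum_t c_tz_t^2,\qquad Z^-=\sum_{t\text{ bad}}c_tz_t^2 .$$
A subscript $\mathcal P$ restricts these sums to a phase $\mathcal P$.

### A.1 The rescaling creates margin

**Lemma 4.** *In every life of a node of height $h$,*
$$Z\ge\frac{(1-3\delta)C}{d}-\frac{2d^2\tau_h}{\delta}.$$

*Proof.* At all times $A=I+\sum_t\alpha_tx_tx_t^\top$ with $\alpha_t\ge0$. By (2) and the inequality of arithmetic and geometric means,
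$$w^\top Aw\ge1+\sum_t\alpha_t=\frac{\operatorname{tr}A}{d}\ge(\det A)^{1/d}.\tag{3}$$

Consider the closing of a phase $\mathcal P$. Step 4 gives $w^\top Hw\le Z_{\mathcal P}\,w^\top Aw$, so $w^\top Aw$ is multiplied by at most $1+\delta Z_{\mathcal P}/\tau_h$. Step 4 also gives
$$\operatorname{tr}(A^{-1}H)\ge(1-\delta)C_{\mathcal P}\ge(1-\delta)\tau_h.$$
Since $H\succeq0$, the determinant of $A$ is multiplied by at least $1+\delta(1-\delta)\ge e^{\delta(1-2\delta)}$.

Initially $\ln(w^\top Aw)\le(d+1)\ln d\le d^2$. If the life has $J$ closed phases, (3) yields
$$d^2+\frac{\delta Z}{\tau_h}\ge\frac{J\delta(1-2\delta)}{d}.$$
Every phase has total weight less than $\tau_h+1$, and $\tau_h\ge1/\delta$. Hence $J\tau_h\ge(1-\delta)C-\tau_h$. Substituting this gives the claim. ∎

### A.2 Two approximations

**Lemma 5.** *For every unit vector $\hat w$ there are a vector $U$ with $\|U\|\le2^\ell$ and numbers $\omega_g\in[0,1]$, $g\in\mathcal G$, with $\sum_g\omega_g\le d$, that have the following property. If $u$ is a unit vector, $z\in[-1,1]$ and $|\hat w\cdot u-z|\le\zeta/4$, then*
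$$\langle U,\varphi(u)\rangle\ge\frac{z|z|}{2}-\frac{\mathbf 1[z<0]}{4\ell}-\frac\zeta4,\tag{4}$$
$$\Big|\sum_g\omega_g(g\cdot u)^2-(1-z^2)\Big|\le\zeta.\tag{5}$$

*Proof.* On $[-1,1]$ the binomial series gives $|z|=1-\sum_{i\ge1}a_i(1-z^2)^i$. Its coefficients satisfy $a_i>0$, $\sum_i a_i=1$ and
$$\sum_{i>\ell}a_i=\binom{2\ell}{\ell}4^{-\ell}\le\ell^{-1/2}.$$
Let $p(z)=1-\sum_{i\le\ell}a_i(1-z^2)^i$. Then $|z|\le p(z)\le1$, and
$$|z|\,\big(p(z)-|z|\big)\le\ell^{-1/2}|z|e^{-\ell z^2}\le\frac1{2\ell}.$$
So $f(z)=zp(z)/2$ is at least $z|z|/2-\mathbf 1[z<0]/(4\ell)$.

All terms of the differentiated series have the same sign, so $|p'|\le1$. Thus $f$ is $1$-Lipschitz on $[-1,1]$. Write $f(z)=\sum_{j=0}^\ell\lambda_jz^{2j+1}$. Then $\sum_j|\lambda_j|\le(1+2^\ell)/2\le2^\ell$. The vector $U=(\lambda_j\hat w^{\otimes(2j+1)})_{j}$ satisfies $\langle U,\varphi(u)\rangle=f(\hat w\cdot u)$, which proves (4).

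Next, round $m\hat w$ to a nearest integer vector $n$, and let $\hat n=n/\|n\|$. Then $\|n\|_\infty\le m$ and $\|\hat n-\hat w\|\le\sqrt d/m\le\zeta/4$. Lagrange's identity reads
$$1-(\hat n\cdot u)^2=\sum_{i<j}\frac{(n_ju_i-n_iu_j)^2}{\|n\|^2}.$$
For each $i<j$ with $(n_i,n_j)\ne(0,0)$, give the entry of $\mathcal G$ indexed by $(i,j,n_j,-n_i)$ the weight $\omega_g=(n_i^2+n_j^2)/\|n\|^2\le1$. Give all other entries weight zero. The weights sum to $d-1$, and the right side of the identity equals $\sum_g\omega_g(g\cdot u)^2$. Since $|\hat n\cdot u-z|\le\zeta/2$, we obtain (5). ∎

### A.3 The energy of a life

Define *energy* recursively. The energy $Q_{\mathcal P}$ of a phase is the final value of $\|\theta\|^2$ in that phase, plus the energies of the children's lives that coincide with it. The energy $Q$ of a life is the sum of the energies of its phases. Put
$$\eta_h=\Big(\frac12-8\delta\Big)\frac{h}{K+h},\qquad\beta_h=1+\frac h{4\ell},\qquad R_h=\frac{2d^2\tau_h}{\delta}.$$

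**Lemma 6.** *Every life of a node of height $h$ satisfies $\sigma Q\ge\eta_hC-\beta_hE-R_h$.*

*Proof.* We use induction on $h$. Attach to each leaf fictitious children of height $0$, which receive weights as in Step 2 and have energy zero. The claim holds for them because $\eta_0=0$.

Let $1\le h\le k$. Write $\eta=\eta_{h-1}$, $\beta=\beta_{h-1}$ and $\gamma=\frac12-\eta$. Since $h\le K$,
$$\frac12\ge\gamma\ge\frac{K}{2(K+h-1)}\ge\frac14.\tag{6}$$

Fix a phase $\mathcal P$ and apply Lemma 5 to its vector $\hat w$. At the end of the phase, $\theta=\sum_{t\in\mathcal P}c_t\varphi(u_t)$. By (4),
$$\sigma\|\theta\|^2\ge\langle U,\theta\rangle-\frac{\|U\|^2}{4\sigma}
\ge\frac{Z_{\mathcal P}}2-Z^-_{\mathcal P}-\frac{E_{\mathcal P}}{4\ell}-\frac{\zeta C_{\mathcal P}}4-\tau_0 .$$

Let $C_g,E_g,Q_g$ refer to the life of child $g$ during $\mathcal P$. That child receives the weights $c_t(g\cdot u_t)^2$, so (5) gives
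$$\sum_g\omega_gC_g\ge C_{\mathcal P}-Z_{\mathcal P}-\zeta C_{\mathcal P},\qquad
\sum_g\omega_gE_g\le E_{\mathcal P}-Z^-_{\mathcal P}+\zeta C_{\mathcal P}.$$
Energies are nonnegative and $0\le\omega_g\le1$. By the induction hypothesis,
$$\sigma\sum_gQ_g\ge\sum_g\omega_g\,\sigma Q_g\ge\eta(C_{\mathcal P}-Z_{\mathcal P})-\beta(E_{\mathcal P}-Z^-_{\mathcal P})-(\eta+\beta)\zeta C_{\mathcal P}-dR_{h-1}.$$

Add the bounds for $\sigma\|\theta\|^2$ and $\sigma\sum_gQ_g$. The coefficient of $Z^-_{\mathcal P}$ in the sum is $\beta-1\ge0$, so this term can be dropped. Moreover $\eta+\beta+\frac14\le2$, and
$$\tau_0+dR_{h-1}\le\frac{3d^3\tau_{h-1}}{\delta}=\zeta\tau_h.$$
Therefore
$$\sigma Q_{\mathcal P}\ge\eta C_{\mathcal P}+\gamma Z_{\mathcal P}-\beta_hE_{\mathcal P}-2\zeta C_{\mathcal P}-\zeta\tau_h .$$

The life has at most $C/\tau_h+1$ phases. Summing over them gives
$$\sigma Q\ge\eta C+\gamma Z-\beta_hE-3\zeta C-\zeta\tau_h .$$
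By (6), $3\zeta\le12\delta\gamma/d$. Lemma 4 now yields
$$\sigma Q\ge\Big(\eta+\frac{(1-15\delta)\gamma}{d}\Big)C-\beta_hE-R_h .$$
Finally, (6) and $d\le K+h$ give
$$\frac{(1-15\delta)\gamma}{d}\ge\Big(\frac12-8\delta\Big)\frac{K}{(K+h-1)(K+h)}=\eta_h-\eta_{h-1}.\qquad∎$$

### A.4 Completion of the proof

The root has a single life, with $C=M$ and $E\le L$. Its energy $Q$ is the sum of the final values of $\|\theta\|^2$ over all phases of all nodes. We bound it from above by Novikoff's argument [3].

A mistake increases $Q$ by
$$2y\sum_{\text{nodes}}c\,\langle\theta,\varphi(u)\rangle+(\ell+1)\sum_{\text{nodes}}c^2 .$$
The first term is at most zero because the prediction was wrong. The tree has at most $|\mathcal G|^k$ nodes. Hence
$$\sigma Q\le\frac{\delta M}{d}\le\frac{\delta k}{K+k}M.$$
Combining this with Lemma 6 gives
$$\Big(\frac12-9\delta\Big)\frac{k}{K+k}\,M\le\Big(1+\frac\delta4\Big)L+R_k .$$
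Since $\frac12-9\delta\ge\frac14$ and $(K+k)/k\le d$, Lemma 1 follows. ∎

## Appendix B: Proof of Lemma 2

On $[0,1]$ we have
$$0\le\chi(b)\le\min\{b,\,r(1-b)\},\qquad|\chi'|\le r,\qquad|\chi''|\le r^2.$$
It follows that $\psi$ is $1$-Lipschitz in each argument. For $q\ge0$ it also satisfies
$$0\le\psi(p,q)\le(q-p)_+,\qquad\psi(p,q)+\psi(-p,q)\ge\max\{|p|,q\}.$$
For the last inequality, use $b=0$ in one term and $b=1$ in the other, or use a maximizer of $\chi$ in both.

The initial vectors $\pm e_i$ therefore ensure that
$$F(\mu,S)\ge\max\{\|\mu\|_1,\operatorname{tr}S\}-\ln\det S\ge d.\tag{7}$$
In particular, $F$ has compact sublevel sets and attains its minimum $F^*$.

Let $w$ be a normalized weight vector of the best static rule, and put $G=\sum_{v\in\mathcal V}(w\cdot v)_-$. We show that every mistake raises $F^*$, that $G$ grows only when $w$ errs, and that $G$ bounds $F^*$ from above.

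### B.1 Optimality conditions

Consider one iteration, and let $(\mu_*,S_*)$ minimize $F$. Change coordinates by
$$v\mapsto S_*v,\qquad\mu\mapsto S_*^{-1}\mu,\qquad w\mapsto S_*^{-1}w,\qquad S\mapsto(S_*^{-1}S^2S_*^{-1})^{1/2}.$$
This preserves $\mu\cdot v$, $w\cdot v$ and $\|Sv\|$, and shifts $F$ by a constant. In B.1–B.3 we may thus assume $S_*=I$.

Since $\chi$ is strictly concave, the maximizer $b$ in the definition of $\psi(p,q)$ is unique for $q>0$. So $\psi$ is differentiable there, with gradient $(-b,\chi(b))$. Let $b_v$ be the maximizer at $(\mu_*\cdot v,\|v\|)$, and put $\hat v=v/\|v\|$ and $c_v=\chi(b_v)\|v\|$. Stationarity in $\mu$ and in $S$ gives the John-type conditions
$$\sum_vb_vv=0,\qquad\sum_vc_v\hat v\hat v^\top=I.\tag{8}$$
In these coordinates $F^*=\sum_vc_v=d$. If $c_v>0$, then $0<b_v<1$, and so $\chi'(b_v)=\mu_*\cdot\hat v$.

By (8) and $c_v\le b_v\|v\|$,
$$\|w\|^2=\sum_vc_v(w\cdot\hat v)^2\le\|w\|\sum_vb_v|w\cdot v|=2\|w\|\sum_vb_v(w\cdot v)_- .$$
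Since $b_v\le1$, we conclude that
$$\|w\|\le2G.\tag{9}$$

### B.2 Stability of the minimum

Put $\Delta(\mu,S)=\|\mu-\mu_*\|+\|S-I\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 7.** *For all $(\mu,S)$, we have $F(\mu,S)\ge F^*+\rho\,\Delta(\mu,S)-3r^2\rho^2$.*

*Proof.* Take a vector $\nu$ and a symmetric matrix $Y$ with $\|\nu\|\le\rho$ and $\|Y\|_F\le\rho$. Define
$$b_v'=b_v-\chi(b_v)(\hat v\cdot\nu).$$
Then $b'_v\in[0,1]$ because $r\rho\le1$, and $\sum_vb_v'v=-\nu$ by (8).

Write $\chi(b_v')=\chi(b_v)(1+\xi_v)$, with $\xi_v=0$ if $c_v=0$. For $c_v>0$, the bounds on $\chi'$ and $\chi''$ give
$$|\xi_v|\le r|\hat v\cdot\nu|,\qquad
\xi_v\ge-(\mu_*\cdot\hat v)(\hat v\cdot\nu)-\frac{r^2}2(\hat v\cdot\nu)^2 .$$
Let $X=\sum_vc_v\xi_v\hat v\hat v^\top$. By (8), $\operatorname{tr}X\ge-\mu_*\cdot\nu-r^2\rho^2/2$. Using $2\xi_v\xi_{v'}\le\xi_v^2+\xi_{v'}^2$ and (8) again,
$$\|X\|_F^2=\sum_{v,v'}c_vc_{v'}\xi_v\xi_{v'}(\hat v\cdot\hat v')^2\le\sum_vc_v\xi_v^2\le r^2\rho^2 .$$

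Insert $b_v'$ in the definition of $\psi$, and use $\|Sv\|\ge\|v\|\,\hat v^\top S\hat v$. This gives
$$F(\mu,S)\ge\operatorname{tr}\big(S(I+X)\big)+\mu\cdot\nu-\ln\det S .$$

For positive definite $B$ we have $\operatorname{tr}(SB)-\ln\det S\ge d+\ln\det B$. Apply this to $B=I+X+Y$, noting that $\|X+Y\|_F\le(r+1)\rho\le\frac12$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, we get
$$F(\mu,S)-\mu\cdot\nu+\operatorname{tr}(SY)\ge d+\operatorname{tr}(X+Y)-(r+1)^2\rho^2 .$$
As $r^2/2+(r+1)^2\le3r^2$, it follows that
$$F(\mu,S)-F^*\ge(\mu-\mu_*)\cdot\nu-\operatorname{tr}\big((S-I)Y\big)-3r^2\rho^2 .$$
Maximizing over $\nu$ and $Y$ proves the lemma. ∎

### B.3 The effect of one mistake

By Lemma 7, the pair found in Step 1 has $\Delta(\tilde\mu,\tilde S)\le4r^2\rho=\delta$. The vector $v$ appended in Step 3 therefore satisfies
$$(1-3\delta)\rho\le\|v\|\le\rho.$$
The mistake means that $\tilde\mu\cdot v\le0$, so $\mu_*\cdot v\le\delta\|v\|$. Taking $b$ to be a maximizer of $\chi$, we get
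$$\psi(\mu_*\cdot v,\|v\|)\ge(1-2\delta)\|v\|\ge(1-5\delta)\rho .$$

By the Lipschitz property, $\psi(\mu\cdot v,\|Sv\|)\ge(1-5\delta)\rho-\rho\Delta(\mu,S)$ for all $(\mu,S)$. Add this to Lemma 7 and use $3r^2\rho\le\delta$. We find that *every mistake raises $F^*$ by at least $(1-6\delta)\rho$.*

If $w$ is correct on this instance, $G$ does not change. Otherwise $G$ grows by at most $\rho\|w\|$, which is at most $2\rho G$ by (9).

### B.4 Completion of the proof

Return to the original coordinates. Initially $G=\|w\|_1$, so at the end $G\le\|w\|_1e^{2\rho L}$. By (7) and B.3, the final minimum satisfies
$$F^*\ge d+(1-6\delta)\rho M.$$

For an upper bound, evaluate $F$ at $\mu=\lambda w$ and $S=\lambda I/\sqrt d$, with $\lambda>0$. An appended vector has the form $v=ax$ with $a>0$ and $x\in\{\pm1\}^d$. By (2), $\|Sv\|=\lambda a\le\lambda|w\cdot v|$, so its term is at most $2\lambda(w\cdot v)_-$. Each of the $2d$ initial vectors contributes at most $\lambda/\sqrt d+\lambda(w\cdot v)_-$. Thus
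$$F^*\le2\lambda(G+\sqrt d)-d\ln(\lambda/\sqrt d).$$

Choose $\lambda=\sqrt d/(G+\sqrt d)$. By (2) and $d\ge3$, we have $\|w\|_1+\sqrt d\le d^d$. Hence
$$F^*\le2\sqrt d+d^2\ln d+2\rho dL.\tag{10}$$
Comparing the two bounds, and using $2\sqrt d-d\le1$, proves Lemma 2. ∎

## Appendix C: Running Times in Theorem 1

**NPM.** A run contains at most $T=K^{O(k)}$ updates. The number of nodes and the dimension of $\varphi$ are also $K^{O(k)}$.

In Step 1, compute the whitened vector to the required accuracy and round it by stereographic projection. This gives a rational unit vector with $\operatorname{poly}(d)$ bits. Each $(g\cdot u)^2$ is then rational, so every weight $c$ is a rational number with $\operatorname{poly}(d)$ bits.

Closing a phase at most doubles $A$ in the positive semidefinite order, so $I\preceq A\preceq2^TI$. In Step 4 we can therefore take $a$ to be zero, or a dyadic number with $O(\log(1/\delta))$ significant bits and an exponent of size $K^{O(k)}$. Every stored number is then a sum of at most $T+1$ rationals with $K^{O(k)}$ bits each. So each instance takes $K^{O(k)}$ bit operations.

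**SEM.** A run appends at most $T=O(d^2\log d)$ vectors. The derivation of (10) counts only those errors of $w$ that occur on appended vectors, so $F^*\le\operatorname{poly}(d)$ throughout the run.

By (7), there is then a polynomial $q=q(d)$ such that every pair with $F\le F^*+1$ satisfies $\|\mu\|_1\le q$ and $2^{-q}I\preceq S\preceq qI$. The multiplier in Step 3 can therefore be chosen rational, with polynomially many bits.

On this convex region, $F$ is convex and $2^{\operatorname{poly}(d)}$-Lipschitz, and it can be evaluated to any precision in polynomial time. The ellipsoid method minimizes such a function to a given additive accuracy in deterministic polynomial time [23]. This implements Step 1. ∎
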